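# A Short Proof of the Greedy Guarantee for Seed Recovery in Regular Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seed recovery asks for $k$ users of a social network whose innate opinions best explain the opinions that everyone expresses. Das, Gollapudi, Khan and Paes Leme studied this problem in the Friedkin-Johnsen model. For undirected regular graphs with a common conformity parameter $\alpha\in(0,1]$, they showed that Forward Regression attains at least a $1-e^{-\alpha^2/4}$ fraction of the optimal $R^2$ value. We give a short, self-contained proof under the same assumptions, with the slightly larger factor $\alpha^2/4$. The proof examines only the iteration in which the algorithm gains least. It uses orthogonal projection and the triangle and Cauchy-Schwarz inequalities, and needs no submodularity ratio, eigenvalues or recurrence.

## 1. INTRODUCTION

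An opinion that is widespread in a social network may have started with only a few users. Das, Gollapudi, Khan and Paes Leme [4] formalized the search for these users as the SeedRecovery problem, and proposed to choose them greedily by Forward Regression. Their main approximation result [4, Theorem 3] concerns undirected regular graphs in which all users have the same conformity parameter $\alpha>0$. It states that the greedy set achieves a $1-e^{-\alpha^2/4}$ fraction of the best fit available with the same number of seeds.

Their proof combines two matrix estimates with a general theorem of Das and Kempe [5], which carries most of the difficulty. That theorem shows that the objective is approximately submodular and then tracks the gap to the optimum through all $k$ iterations. This raises a question: *Can the guarantee be read off from a single iteration?*

It can. Suppose the algorithm ends with value $g$. Some iteration gained at most $g/k$. At that moment the fitted vector had length at most $\sqrt g$, and the residual was nearly orthogonal to the influence vector of every user. These two facts already limit the value of any $k$ seeds to $4g/\alpha^2$.

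### Contributions of this study

- We prove the factor $\alpha^2/4\ge 1-e^{-\alpha^2/4}$ for every undirected regular graph, every common $\alpha\in(0,1]$ and every $k$. The whole proof is in Section 4 and cites no earlier result.
- We record two by-products in Section 5. The argument extends to undirected graphs without isolated nodes and with unequal positive conformities, at a cost given by the ratio of the extreme degrees. Also, over loopless undirected regular graphs with a common $\alpha$, the worst-case ratio is $\alpha^2/2+O(\alpha^3)$ as $\alpha\to0$.

## 2. RELATED WORK

The opinion model is due to Friedkin and Johnsen [8]. The seed recovery problem and the theorem reproved here are from [4], where the column norms of the equilibrium matrix are bounded by a power series and its smallest singular value by operator norms. Our Lemma 1 obtains both estimates from one triangle inequality.

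Das and Kempe [5] analyze Forward Regression through the submodularity ratio. They bound this ratio by following the eigenvalues of a covariance matrix under repeated projection and normalization. Boutsidis, Liberty and Sviridenko [3] give a shorter comparison of the projected and original columns. Elenberg, Khanna, Dimakis and Negahban [7] bound the ratio by strong concavity and smoothness instead. Each of these analyses compares single-element gains with the gain of a whole set and then solves a recurrence. We need neither step. Our aim is simplicity rather than the constant: if $2-\alpha$ is not rounded up to $2$, the argument of [4] gives $1-e^{-\alpha^2/(2-\alpha)^2}$, which exceeds $\alpha^2/4$.

The closest earlier argument is that of Altschuler et al. [1, Lemma 2]. Their proof bounds a difference of square roots of objective values by the marginal gains, and our inequality (4) is a form of that estimate. They derive it by orthogonalizing and renormalizing the optimal columns, then weaken it and iterate it for more than $k$ rounds. We derive it by splitting the target vector, and use it just once, at the iteration of least gain. This choice bounds both of its terms by the final greedy value and finishes the proof. Bounding an inner product by an $\ell_1$ norm times the largest residual correlation is a standard device in greedy approximation; see DeVore and Temlyakov [6] and Barron et al. [2].

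## 3. OPINION MODEL

Let $G$ be an undirected graph on $\{1,\dots,n\}$ with adjacency matrix $\mathbf A$. User $i$ has neighbor set $N_i$, degree $d_i\ge1$, innate opinion $z_i$ and conformity parameter $\alpha_i\in(0,1]$. At equilibrium the expressed opinions satisfy

$$y_i=\alpha_i z_i+(1-\alpha_i)\frac1{d_i}\sum_{j\in N_i}y_j .$$

Let $\mathbf D$ and $\Lambda$ be the diagonal matrices of degrees and conformities, and put $\mathbf P=\mathbf D^{-1}\mathbf A$. Then $y=\mathbf Fz$, where

$$\mathbf F=\big(\mathbf I-(\mathbf I-\Lambda)\mathbf P\big)^{-1}\Lambda .$$

We write $\mathbf F^j$ for column $j$ of $\mathbf F$, and $\|\cdot\|$ for the Euclidean norm.

## 4. SEED RECOVERY

We are given a nonzero vector $y$ of expressed opinions, scaled so that $\|y\|=1$. For a set $S$ of users, let $p_S$ be the orthogonal projection of $y$ onto the span of $\{\mathbf F^j:j\in S\}$, that is, the point of this span closest to $y$. The $R^2$ objective of [4] is

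$$f(S)=\|p_S\|^2=1-\|y-p_S\|^2 .$$

It is nondecreasing in $S$, and $f(\emptyset)=0$. Forward Regression starts from $S_0=\emptyset$ and forms $S_{t+1}$ by adding a user $j\notin S_t$ that maximizes $f(S_t\cup\{j\})$. Ties are broken arbitrarily.

Throughout this section $G$ is $d$-regular and all $\alpha_i$ equal $\alpha$, so that $\mathbf F=\alpha(\mathbf I-(1-\alpha)\mathbf P)^{-1}$.

**LEMMA 1.** *For every $x\in\mathbb R^n$,*

$$\|\mathbf Fx\|\le\|x\|\le\frac{2-\alpha}{\alpha}\,\|\mathbf Fx\| .$$

*In particular, $\|\mathbf F^j\|\le1$ for all $j$.*

PROOF. The square of an average is at most the average of the squares, so $\|\mathbf Pw\|^2\le\frac1d\sum_i\sum_{j\in N_i}w_j^2=\|w\|^2$ for every $w$. By the triangle inequality,

$$\alpha\|w\|\le\|w-(1-\alpha)\mathbf Pw\|\le(2-\alpha)\|w\| . \tag{1}$$

Thus the inverse defining $\mathbf F$ exists. For $w=\mathbf Fx$, the middle term equals $\alpha\|x\|$. □

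**LEMMA 2.** *Let $1\le k\le n$ and $g=f(S_k)$. We can write $y=p+r$ with*

$$\|p\|\le\sqrt g\qquad\text{and}\qquad|\langle r,\mathbf F^j\rangle|\le\sqrt{g/k}\quad\text{for all }j. \tag{2}$$

PROOF. The first $k$ gains add up to $g$, so $f(S_{t+1})-f(S_t)\le g/k$ for some $t<k$. Take $p=p_{S_t}$ and $r=y-p$. Then $\|p\|^2=f(S_t)\le g$.

Fix $j$ and let $c=\langle r,\mathbf F^j\rangle$. If $j\in S_t$, then $c=0$. Otherwise, $p+c\,\mathbf F^j$ is a fit that uses only the seeds $S_t\cup\{j\}$. By the greedy rule and $\|\mathbf F^j\|\le1$,

$$1-f(S_{t+1})\le\|r-c\,\mathbf F^j\|^2\le\|r\|^2-c^2=1-f(S_t)-c^2 . \tag{3}$$

Hence $c^2\le g/k$. □

Pairing this decomposition with the fit of any competing seed set gives the theorem.

**THEOREM 1.** *Let $G$ be an undirected regular graph in which every user has conformity $\alpha\in(0,1]$. For all $1\le k\le n$,*

$$f(S_k)\ \ge\ \frac{\alpha^2}{4}\max_{|S|=k}f(S)\ \ge\ \big(1-e^{-\alpha^2/4}\big)\max_{|S|=k}f(S).$$

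PROOF. Let $|S|=k$ and write $w=p_S=\mathbf Fx$ with $x$ supported on $S$. Since $y-w$ is orthogonal to $w$, the bounds (2) and Cauchy-Schwarz give

$$\|w\|^2=\langle y,w\rangle=\langle p,w\rangle+\sum_{j\in S}x_j\langle r,\mathbf F^j\rangle\le\sqrt g\,\big(\|w\|+\|x\|\big). \tag{4}$$

By Lemma 1, $\|w\|+\|x\|\le\frac2\alpha\|w\|$. Therefore $f(S)=\|w\|^2\le4g/\alpha^2$. The second inequality of the theorem follows from $s\ge1-e^{-s}$. □

## 5. EXTENSIONS

The proof of Theorem 1 is complete, and this section only draws further consequences from it. Rescaling the columns of $\mathbf F$ changes neither $f$ nor the algorithm. Moreover, Lemma 2 and (4) use nothing about the matrix except the bound on its column norms. They therefore prove the following statement.

$(\ast)$ *Suppose that $\mathbf H$ is obtained from $\mathbf F$ by multiplying each column by a nonzero scalar, that its columns have norm at most $1$, and that $\|x\|\le K\|\mathbf Hx\|$ for all $x$. Then $f(S_k)\ge(1+K)^{-2}\max_{|S|=k}f(S)$.*

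### 5.1 Unequal Degrees and Conformities

**COROLLARY 1.** *Let $G$ be undirected with degrees in $[d_{\min},d_{\max}]$, where $d_{\min}\ge1$. Let all $\alpha_i$ lie in $[\alpha,1]$, where $\alpha>0$. Then*

$$f(S_k)\ge\frac{d_{\min}}{d_{\max}}\cdot\frac{\alpha^2}{4}\max_{|S|=k}f(S).$$

PROOF. Put $\mathbf Q=(\mathbf I-\Lambda)\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. By Cauchy-Schwarz,

$$\|\mathbf Qw\|^2\le(1-\alpha)^2\sum_i\sum_{j\in N_i}\frac{w_j^2}{d_j}=(1-\alpha)^2\|w\|^2 .$$

As in (1), it follows that $\alpha\|w\|\le\|(\mathbf I-\mathbf Q)w\|\le(2-\alpha)\|w\|$. Since $\mathbf F=\mathbf D^{-1/2}(\mathbf I-\mathbf Q)^{-1}\mathbf D^{1/2}\Lambda$, the matrix

$$\mathbf H=\alpha\sqrt{d_{\min}}\;\mathbf D^{-1/2}(\mathbf I-\mathbf Q)^{-1}$$

is a column rescaling of $\mathbf F$. It satisfies $\|\mathbf Hx\|\le\|x\|\le K\|\mathbf Hx\|$ with $K=\rho(2-\alpha)/\alpha$, where $\rho=\sqrt{d_{\max}/d_{\min}}\ge1$. Now apply $(\ast)$ and $1+K\le2\rho/\alpha$. □

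### 5.2 Dependence on Conformity

**COROLLARY 2.** *Fix a common conformity $\alpha\in(0,1]$ and put $\gamma=\alpha^2/(1+(1-\alpha)^2)$. The infimum of $f(S_k)/\max_{|S|=k}f(S)$, over all loopless undirected regular graphs, all $y$ and all $k$, lies between $\gamma/(1+\sqrt\gamma)^2$ and $\gamma$. In particular, it is $\alpha^2/2+O(\alpha^3)$ as $\alpha\to0$.*

PROOF. For the lower bound, let $\sigma=\alpha/(2-\alpha)$ and $\varphi(\theta)=\alpha^2/(1-(1-\alpha)\theta)^2$. The matrix $\mathbf P$ is symmetric with spectrum in $[-1,1]$, and $\mathbf F^T\mathbf F=\varphi(\mathbf P)$. On this interval, convexity gives

$$\varphi(\theta)\le\frac{1+\sigma^2}{2}+\frac{1-\sigma^2}{2}\,\theta .$$

Since $\mathbf P$ has zero diagonal, $\|\mathbf F^j\|^2\le b^2$, where $b^2=(1+\sigma^2)/2$. By Lemma 1, $(\ast)$ applies to $\mathbf H=\mathbf F/b$ with $K=b/\sigma=1/\sqrt\gamma$.

For the upper bound, take $k=2$ and the graph with three disjoint edges $\{1,2\},\{3,4\},\{5,6\}$. The matrix $\mathbf F$ is block diagonal, and the two columns of each block are multiples of $(1,1-\alpha)$ and $(1-\alpha,1)$. Let $u$ be the unit vector along $(1,1-\alpha)$, fix $c>\sqrt\gamma$, and let $y$ have blocks $(1,-1)$, $cu$, $cu$. We omit the normalization of $y$, which does not affect the ratio.

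Initially, users 1 and 2 each offer gain $\gamma$, users 3 and 5 each offer $c^2$, and users 4 and 6 offer less than $c^2$. Choosing user 3 or 5 fits that block exactly and leaves the gains in the other blocks unchanged. So the algorithm selects $\{3,5\}$, of value $2c^2$, whereas $\{1,2\}$ has value $2$. The ratio is at most $c^2$, and we let $c$ decrease to $\sqrt\gamma$. □

## 6. CONCLUSIONS

For undirected regular graphs with a common conformity parameter, the greedy guarantee of [4] follows from one norm inequality and one iteration of the algorithm. Its quadratic dependence on $\alpha$ cannot be improved over this class. We have not determined the exact worst-case ratio for fixed $\alpha$. Corollary 2 leaves a gap of a factor $(1+\sqrt\gamma)^2\le4$, which it would be interesting to close.

## 7. REFERENCES

[1] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*, 2016. arXiv:1605.08795.

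[2] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1):64–94, 2008.

[3] C. Boutsidis, E. Liberty, and M. Sviridenko. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528, 2015.

[4] A. Das, S. Gollapudi, A. Khan, and R. Paes Leme. Role of conformity in opinion dynamics in social networks. In *COSN*, 2014. doi:10.1145/2660460.2660479.

[5] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.

[6] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

[7] E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46(6B), 2018. arXiv:1612.00804.

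[8] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15(3-4):193–206, 1990.
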